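# Universality of the Steady State and Divergence of Averages in Sparse Recovery via Zero-point Attracting Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed step-size, the Zero-point Attracting Projection algorithm ℓ₁-ZAP reaches a small neighborhood of the sparse solution and vibrates there. This work asks whether the vibration has a mean value. In the non-noisy scenario it need not. We construct matrices with arbitrarily small restricted isometry constants and a 1-sparse signal for which the running mean of the iterates diverges, for every small step-size and almost every initial value. From the least square initial value it diverges for all but countably many small step-sizes. Every other averaging rule with slowly varying weights also fails on a suitable matrix. The cause is a universality theorem: every piecewise translation on polyhedral cones that obeys the known descent property of ZAP occurs exactly as a steady state of ZAP. The same construction shows that convergence of the mean of a given entry is undecidable. The noisy scenario is the opposite: for every matrix, almost every measurement vector and every small step-size, the running mean converges from almost every initial value.

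## 1 Introduction

### 1.1 Overview of Sparse Recovery and ZAP

Compressive sensing recovers a sparse signal in $\mathbb R^N$ from $M<N$ linear measurements $y$. The standard decoder solves

$$\min_x\|x\|_1\quad\text{subject to } y=Ax, \tag{$P_1$}$$

where $A\in\mathbb R^{M\times N}$ has full row rank.

Zero-point Attracting Projection (ZAP) was proposed by Jin, Gu and Mei [1]. Its ℓ₁ version is the projected subgradient method for $(P_1)$ with a fixed step-size $\gamma$:

$$x_{n+1}=x_n-\gamma P\,\mathrm{sgn}(x_n),\qquad P=I-A^\dagger A,\qquad \mathrm{sgn}(0)=0. \tag{1}$$

Wang, Gu and Chen [2] proved that the iterates enter a ball of radius proportional to $\gamma$ around the solution, and observed that they keep vibrating inside it. They called the algorithm non-biased because the radius vanishes with $\gamma$. At a fixed step-size, bias would instead be measured by the long-run mean of the iterates. This raises a prior question: *does that mean exist, and what can the vibration be?*

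The related literature falls into three groups.

The first group bounds the error of fixed-step subgradient methods. There are bounds on the distance to the solution set [3, 4], sharp bounds on the last objective value [5], and guarantees for averaged sequences [6]. These results confine the iterates or their averages to a set. They do not show convergence to a point.

The second group finds regular motion in special systems. The unit-step sign iteration for total variation on a graph, with integer data, eventually has period at most two [7]. Sigma-delta modulators and error diffusion with constant input are governed by torus rotations [8, 9]. The same is true of piecewise translations of $\mathbb R^d$ with $d+1$ pieces [10].

The third group constructs irregular motion. Subgradient sequences can be pathological for non-convex objectives [11, 12]. The closest example is due to Ríos-Zertuche [12], where the occupation measures have many limit points. That example uses a non-convex objective and vanishing steps fitted to a chosen trajectory. Online gradient descent can perform polynomial-space computation [13], using a sequence of different losses.

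### 1.2 Our Work

This paper determines how complicated the steady state of (1) can be when the objective is the plain ℓ₁ norm and the recovery conditions hold with any desired margin.

The main contribution is Theorem 2, a converse to the descent theorem of [2]. Near the solution, ZAP is a piecewise translation that does not move distant points outward. We prove that every map of this kind is reproduced exactly by two steps of ZAP, and that almost every sequence is drawn into this regime.

Theorem 3 then shows that the averages of the iterates and of the subgradients can diverge. We know of no earlier example of this for a fixed step-size and a convex piecewise linear objective. Theorem 4 shows that measurement noise restores convergence.

Section 2 gives preliminaries. Sections 3 and 4 treat the non-noisy and noisy scenarios, and Section 5 concludes. The longer proofs are in the appendices.

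## 2 Preliminaries

Unmarked norms are Euclidean, and "null" and "almost every" refer to Lebesgue measure.

### 2.1 RIP

**Definition 1.** The restricted isometry constant $\delta_S$ of $A$ is the least number such that $|\|Ax\|^2-\|x\|^2|\le\delta_S\|x\|^2$ for all $S$-sparse $x$.

**Theorem 1** [14]. *If $\delta_{2S}<\sqrt2-1$, every $S$-sparse $x^*$ is the unique solution of $(P_1)$ with $y=Ax^*$.*

### 2.2 ℓ₁-ZAP

Initial values are taken in the solution space $\{x:Ax=y\}$. The standard choice is the least square value $A^\dagger y$. Let $X^*$ be the set of solutions of $(P_1)$. The following lemma is the argument of [2, Theorem 4] without the uniqueness assumption.

**Lemma 1.** *There is $K=K(A,y)$ such that every sequence (1) satisfies $\mathrm{dist}(x_n,X^*)\le K\gamma$ for all large $n$.*

**Proof.** Put $\Delta_n=\mathrm{dist}(x_n,X^*)$. Hoffman's error bound [15] gives $t>0$ such that $\|x\|_1-\min(P_1)\ge t\,\mathrm{dist}(x,X^*)$ on the solution space. The subgradient inequality then gives

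$$\Delta_{n+1}^2\le\Delta_n^2-2\gamma t\Delta_n+\gamma^2N .$$

So $\Delta_n^2$ drops by at least $\gamma^2N$ whenever $\Delta_n\ge\gamma N/t$. A step has length at most $\gamma\sqrt N$, so $K=N/t+\sqrt N$ works. ∎

A sequence (1) is **regular** if no entry of any $x_n$ is zero. Regular sequences do not depend on the convention for $\mathrm{sgn}(0)$.

### 2.3 Averaging Rules and Switching Maps

**Definition 2.** An **averaging rule** maps a sequence $(s_k)$ to $\bar s_n=\sum_k\lambda_{n,k}s_k$, where $\lambda_{n,k}\ge0$, $\lambda_{n,k}=0$ for $k>n$, and

$$\sum_{k\ge0}\lambda_{n,k}=1,\qquad \sum_{k\ge0}|\lambda_{n,k+1}-\lambda_{n,k}|\to0 .$$

The last condition is Lorentz's strong regularity [16]. Examples are the running mean, tail means, sliding windows of growing length, and polynomial or logarithmic weights. For bounded $(s_k)$, summation by parts shows that the average of $s_{k+1}-s_k$ tends to zero. Hence deleting finitely many initial terms changes $\bar s_n$ by $o(1)$.

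**Definition 3.** A **switching map** on $\mathbb R^d$ is a map

$$T(\xi)=\xi+\tau(\mathrm{sgn}(L\xi)),$$

where $L$ is a real matrix without zero rows and $\tau$ assigns an arbitrary vector to each sign pattern. The map is **inward with radius $\rho$** if $\|T(\xi)\|\le\max(\|\xi\|,\rho)$ for all $\xi$. An orbit is **tie-free** if $L\xi$ has no zero entry along it. We write $V(\xi)=L^{\rm T}\mathrm{sgn}(L\xi)$.

**Definition 4.** Given $w\in\mathbb R^d$ and $\beta>0$, a sequence $(\xi_n)$ **follows $T$ from time $n_0$** if, for $n=n_0,n_0+2,\dots$,

$$\xi_{n+2}=T(\xi_n),\qquad \xi_{n+1}=\xi_n+w-\beta V(\xi_n),\qquad \mathrm{sgn}(L\xi_{n+1})=\mathrm{sgn}(Lw). \tag{2}$$

## 3 Steady State in Non-Noisy Scenario

Two lemmas are prepared in Subsection 3.1 for the main theorem in Subsection 3.2. Its consequences are derived in Subsections 3.3 and 3.4.

### 3.1 Lemmas

Let $\Sigma$ be the set of values of $\mathrm{sgn}(L\xi)$. Call $T$ **normalized** if $\|\tau(\sigma)\|_\infty\le\frac12$ on $\Sigma$ and, for distinct $\sigma,\sigma'\in\Sigma$, every entry of $L^{\rm T}(\sigma-\sigma')$ exceeds $10$ in absolute value.

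The link between $T$ and ZAP is a subgradient iteration for least absolute deviations with slightly perturbed thresholds:

$$\xi_{n+1}=\xi_n-G(\omega_n\xi_n),\qquad |\omega_n-1|\le\varepsilon_0,\qquad G(\xi)=\sum_i g_i\,\mathrm{sgn}(g_i^{\rm T}\xi-\theta_i). \tag{3}$$

**Lemma 2.** *For every normalized $T$ there are a finite sum $G$ as in (3), a vector $w$ and $\varepsilon_0>0$ such that every sequence (3) has the following properties, with $\beta=1$.*

*(a) If $\|T^k(\xi_0)\|\le1$ for all $k\ge0$, the sequence follows $T$ from time $0$.*

*(b) If $T$ is inward with radius $1$ and no argument of a sign in (3) ever vanishes, the sequence follows $T$ from some time on.*

*The $g_i$ are nonzero. They include the rows of $L$, with $\theta_i=0$. For each $j$ they also include positive multiples of $e_j$ with $\theta_i>0$ and with $\theta_i<0$.*

The idea is as follows. The subgradient of $\|L\xi\|_1$ throws the point to a location that records $\mathrm{sgn}(L\xi)$. A separable convex function reads this record and throws the point back, displaced by $\tau$. The details are in Appendix A.

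**Lemma 3.** *Let $G$ and $\varepsilon_0$ be as in Lemma 2, let $0<\delta\le\frac15$, and let $\mathcal N\subset\mathbb R^d$ be null. There are a matrix $A$ with orthonormal rows, $N-M=d+2$ and $\delta_S\le S\delta$ for all $S$, a matrix $H\in\mathbb R^{d\times N}$, and $\gamma_0>0$ with the following properties. Let $y=Ae_1$, $0<\gamma<\gamma_0$ and $\xi_n=H(x_n-e_1)/\gamma$.*

*(a) Every $\xi_0$ with $\|\xi_0\|\le1$ arises from an initial value for which (3) holds at all times.*

*(b) Every regular sequence satisfies (3) for large $n$, with no vanishing argument.*

*(c) For each $\gamma$, almost every initial value gives a regular sequence with all $\xi_n\notin\mathcal N$. The least square value gives a regular sequence for all but countably many $\gamma$, and gives all $\xi_n\notin\mathcal N$ for almost every $\gamma$.*

*(d) Each entry of $\gamma L\xi_n$ is a fixed positive multiple of an entry of $x_n$.*

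Two coordinates are added to $\xi$. The first oscillates with large amplitude. The nonzero signal entry pushes the second upward until this oscillation stops it. The second coordinate is then nearly constant and supplies the thresholds $\theta_i$. The details are in Appendix B.

### 3.2 Main Result

**Theorem 2.** *Let $T$ be a switching map on $\mathbb R^d$, let $\rho>0$ and $0<\delta\le\frac15$, and let $\mathcal N\subset\mathbb R^d$ be null. There are a matrix $A$ with orthonormal rows satisfying*

$$N-M=d+2,\qquad \delta_S\le S\delta\ \text{ for all }S,$$

*a matrix $H$, a vector $w$, and numbers $\beta\ge100$, $\gamma_0>0$ with the following properties. The signal $x^*=e_1$ is the unique solution of $(P_1)$ for $y=Ae_1$. For $0<\gamma<\gamma_0$, put $\xi_n=H(x_n-x^*)/\gamma$.*

*(a) Every orbit of $T$ in the ball $\|\xi\|\le\rho$ equals $(\xi_{2k})$ for a ZAP sequence that follows $T$ from time $0$.*

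*(b) If $T$ is inward with radius $\rho$, every regular ZAP sequence follows $T$ from some time on, along a tie-free orbit.*

*Statements (c) and (d) of Lemma 3 also hold. If $L$ and $\tau$ are algebraic and $\mathcal N$ is empty, then $A$ and $H$ can be taken algebraic. For rational $\gamma$, the initial value in (a) is then an affine function of $\xi_0$ with algebraic coefficients.*

**Proof.** If $\sigma=\mathrm{sgn}(L\xi)$ and $\sigma'=\mathrm{sgn}(L\xi')$ differ, then $(L\xi-L\xi')^{\rm T}(\sigma-\sigma')>0$. Hence $L^{\rm T}(\sigma-\sigma')\ne0$.

Choose a rational orthogonal matrix $O$ such that none of the finitely many vectors $OL^{\rm T}(\sigma-\sigma')$ has a zero entry. Put

$$\tilde\xi=\epsilon O\xi,\qquad \tilde L=\ell LO^{\rm T},\qquad \tilde\tau=\epsilon O\tau .$$

For a large rational $\ell$ and a small rational $\epsilon\le1/\rho$, the conjugate map is normalized, and it is inward with radius $1$ in case (b).

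Apply Lemmas 2 and 3 to the conjugate map and the null set $\epsilon O\mathcal N$. In the original coordinates (2) holds with $\beta=\ell/\epsilon\ge100$. The orbit in (b) is tie-free by (d). Uniqueness follows from Theorem 1, because $\delta_2\le0.4$. Algebraicity is checked at the end of Appendix B. ∎

For any problem with a unique solution and small $\gamma$, the deviation $(x_n-x^*)/\gamma$ eventually evolves by a switching map on $\ker A$. The descent inequality of [2] says that this map is inward. Theorem 2(b) says that, up to two extra dimensions and two steps per move, every inward map occurs. Convexity, sparsity and RIP impose no further restriction.

### 3.3 Divergence of Averages

For $\alpha=(\alpha_1,\alpha_2)\in(0,\frac16)^2$ define

$$T_\alpha(a,b)=\begin{cases}(a-\mathrm{sgn}(a)+\alpha_1,\ b),&|a|>|b|,\\ (a,\ b-\mathrm{sgn}(b)+\alpha_2),&|a|<|b|,\\ (a,b),&|a|=|b|.\end{cases} \tag{4}$$

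This is a switching map with $L\xi=(a,\,b,\,a+b,\,a-b)$. It is inward with radius $2$. Indeed, a moving coordinate of modulus at least $1$ does not grow in modulus, and the square $(-1,1)^2$ is mapped into the ball of radius $2$.

Along a tie-free orbit $(a_k,b_k)$, the first entry of $V$ is

$$p_k=\mathrm{sgn}(a_k)+\mathrm{sgn}(a_k+b_k)+\mathrm{sgn}(a_k-b_k)=\begin{cases}3\alpha_1+3(a_k-a_{k+1}),&a\text{ moves},\\ \mathrm{sgn}(a_k),&b\text{ moves}.\end{cases} \tag{5}$$

Each coordinate moves until it is closer to zero than the other, and these turns become longer and longer. Related competitions drive Bowen's example of divergent time averages [17] and irrational flows with two stopping points [18].

**Lemma 4.** *Let $(\epsilon_k)$ be any sequence with $\limsup|\epsilon_k|\le\frac1{10}$.*

*(a) If $\alpha_1=\alpha_2=\sqrt2/10$, the running mean of $p_k+\epsilon_k$ diverges on every tie-free orbit.*

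*(b) For every averaging rule there are $\alpha$ and a null set $\mathcal N$, both independent of $(\epsilon_k)$, such that the average of $p_k+\epsilon_k$ diverges on every orbit starting outside $\mathcal N$.*

The proof is in Appendix C.

**Theorem 3.** *Let $0<\delta\le\frac15$. In each of the following statements there are a matrix $A$ with $N-M=4$ and $\delta_S\le S\delta$ for all $S$, and a number $\gamma_0>0$, such that the statement holds for $y=Ae_1$ and $0<\gamma<\gamma_0$.*

*(a) The running means of $x_n$ and of $\mathrm{sgn}(x_n)$ both diverge on every regular sequence. In particular, they diverge from almost every initial value for each $\gamma$, and from the least square value for all but countably many $\gamma$. The matrix has algebraic entries.*

*(b) For an averaging rule prescribed in advance, the averages of $x_n$ and of $\mathrm{sgn}(x_n)$ both diverge from almost every initial value for each $\gamma$, and from the least square value for almost every $\gamma$.*

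**Proof.** For (a), apply Theorem 2 to the map in Lemma 4(a). For (b), note that $\lambda'_{n,k}=\lambda_{n,2k}+\lambda_{n,2k+1}$ is again an averaging rule. Apply Theorem 2 to the map and null set that Lemma 4(b) provides for $\lambda'$.

Delete the terms before the time at which (2) starts. For bounded $(s_j)$,

$$\sum_j\lambda_{n,j}s_j-\sum_k\lambda'_{n,k}\frac{s_{2k}+s_{2k+1}}2=\frac12\sum_k(\lambda_{n,2k}-\lambda_{n,2k+1})(s_{2k}-s_{2k+1})\to0 .$$

Likewise, if the running mean of $s_j$ converges, so does that of the pair means $(s_{2k}+s_{2k+1})/2$. It therefore suffices to examine pair means.

First let $s_j$ be the first entry of $\xi_j$. By (d), it is a constant multiple of an entry of $x_j$. By (2),

$$\frac{s_{2k}+s_{2k+1}}2=\frac{w_1}2-\frac\beta2\Big(p_k-\frac{2a_k}\beta\Big).$$

Eventually $|a_k|\le2$, as shown in Appendix C. Since $\beta\ge100$, Lemma 4 gives divergence.

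Next let $s_j$ be the first entry of $V(\xi_j)$. By (d), it is a sum of three entries of $\mathrm{sgn}(x_j)$. By (2), its pair mean is $p_k/2$ plus a constant, and Lemma 4 applies again. ∎

The condition $N-M=4$ does not confine the phenomenon to mild undersampling. For a block matrix $\mathrm{diag}(A,A')$, the iteration splits and $\delta_S$ is the larger of the two constants. A large second block makes $M/N$ as small as desired, while the averages in the first block still diverge.

### 3.4 Undecidability

Simulating machines by piecewise affine maps is classical [19]. Theorem 2 transfers it to ZAP.

**Corollary 1.** *There are an algebraic matrix $A$ with $N-M=8$ and arbitrarily small $\delta_2$, a rational $\gamma$, and an index $i$ with the following property. No algorithm decides, given an algebraic $x_0$ with $Ax_0=Ae_1$, whether the running mean of the $i$th entry of $x_n$ converges.*

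**Proof.** Fix a two-counter machine with states $1,\dots,m$ whose halting is undecidable as a function of the initial counter values [20]. Use coordinates $(a,b,h,s,t_1,t_2)$, where $h=1$ and $s$ is the state.

Put $\vartheta=\sqrt2-1$, and store a counter value $n$ as the fractional part $t_j$ of $n\vartheta$. The counter is zero exactly when $t_j=0$. An increment or decrement adds $\pm\vartheta$ modulo $1$. Each instruction is therefore a translation determined by the signs of

$$s-lh\ \ (1\le l\le m),\qquad t_j,\qquad t_j-\vartheta h,\qquad t_j-(1-\vartheta)h .$$

Let $T$ execute one instruction and, on $(a,b)$, one step of the map in Lemma 4(a). In the halting state let $T$ do nothing. Start from $(a,b)=(\frac12,\frac13)$. The orbit of this point under (4) is tie-free, since $\frac12,\frac13,\frac56,\frac16\notin\mathbb Z+\mathbb Z\sqrt2/10$.

All the resulting orbits of $T$ lie in one ball, so Theorem 2(a) applies with $d=6$. Let $i$ index an entry proportional to the coordinate $a$. If the machine halts, this entry is eventually periodic. Otherwise its running mean diverges, by the computation in Theorem 3. ∎

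## 4 Steady State in Noisy Scenario

### 4.1 Main Result in Noisy Scenario

If the measurement noise has a density, then almost surely

$$y\ \text{ is not in the span of any } M-1 \text{ columns of } A. \tag{6}$$

**Theorem 4.** *Let $A$ be any matrix of full row rank. For every $y$ satisfying (6) there are $\gamma_0(y)>0$ and $v\in\mathbb R^N$ such that, for $0<\gamma<\gamma_0(y)$:*

*(a) from every initial value, the running mean of $\mathrm{sgn}(x_n)$ equals $v+O(1/n)$;*

*(b) from almost every initial value, the running mean of $x_n$ converges.*

*Suppose moreover that every $N-M$ columns of $A$ are linearly independent. Then:*

*(c) for each $\gamma$, the running mean of $x_n$ from the least square value converges for almost every $y$ with $\gamma<\gamma_0(y)$.*

The proof is in Appendix D. It requires neither RIP nor uniqueness of the solution.

### 4.2 Discussions

The matrices in Theorem 3 have $N-M=4$ and $\delta_4<1$, so part (c) applies to them. For one and the same matrix, the standard algorithm thus has no mean under exact measurements and has a mean under noisy ones. The threshold $\gamma_0(y)$ may shrink with the noise.

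The difference comes from a dimension count. Under (6), at most $N-M$ signs keep switching, and the translations they generate form a lattice in $\ker A$. At a sparse solution many more signs can switch, and their translations need not form a discrete group.

## 5 Conclusion

The vibration of ℓ₁-ZAP around a sparse solution can reproduce any inward switching map, even for a 1-sparse signal and an arbitrarily small RIP constant. Its mean, and hence its bias at a fixed step-size, need not exist, and no averaging rule converges on all instances. Generic measurement noise restores the running mean for small step-sizes.

The matrices in Theorem 3 are specially constructed. Whether divergence has positive probability for a Gaussian matrix, and whether $N-M=4$ can be lowered, are not settled here.

## Appendix A: The Proof of Lemma 2

**Construction.** Put $C=4\sqrt d+2\max_\xi\|V(\xi)\|$. Choose $W\in\mathbb Q^d$ such that $|W_j|\ge10C$ for all $j$, and $\mathrm{sgn}(L\xi)=\mathrm{sgn}(LW)$ whenever $\|\xi-W\|\le C$. A large multiple of a generic vector will do. Set

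$$w=W+V(W),\quad Y_\sigma=w-L^{\rm T}\sigma,\quad Z=V(W)+\tfrac12W,\quad B=8\|W\|,\quad \varepsilon_0=\tfrac1{4B}.$$

For each $j$, the numbers $0$ and $Y_{\sigma,j}$ $(\sigma\in\Sigma)$ are more than $10$ apart. Call the intervals of radius $3$ around them *marked*. They lie inside $(-B,B)$. Divide the rest of $[-B,B]$ into finitely many *short* intervals of length at most $1$. Define

$$R_j(t)=\begin{cases}0&\text{on the marked interval around }0,\\ Y_{\sigma,j}-\tau_j(\sigma)&\text{on the marked interval around }Y_{\sigma,j},\\ \text{the midpoint}&\text{on each short interval},\\ Z_j\pm\frac32B&\text{for }\pm t>B.\end{cases}$$

The levels increase from left to right, and the extreme levels of $R_j-Z_j$ are opposite. Hence $R_j(t)-Z_j=\sum_s\frac12\Delta_s\,\mathrm{sgn}(t-s)$, where $s$ ranges over the breakpoints and $\Delta_s>0$ is the jump at $s$. With $R(\xi)=(R_j(\xi_j))_j$, the field

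$$G(\xi)=V(\xi)+\tfrac12W\,\mathrm{sgn}\big(W^{\rm T}\xi-\tfrac12\|W\|^2\big)+R(\xi)-Z$$

has the form (3). The breakpoints $\pm B$ give the required multiples of $e_j$.

Away from the breakpoints and from the hyperplane in the second term, one step of (3) reads

$$\xi'=\eta+V(W)-V(\xi)+W\,\mathbf 1\big[\omega W^{\rm T}\xi<\tfrac12\|W\|^2\big],\qquad \eta=\xi-R(\omega\xi). \tag{7}$$

If $|\omega\xi_j|<B$, then $|\omega\xi_j-\xi_j|\le\frac12$. In that case $|\eta_j|\le4$, and $|\eta_j|\le1$ if $\omega\xi_j$ lies in a short interval. The indicator in (7) equals $1$ on the ball $\|\xi\|\le C$ and $0$ on the ball $\|\xi-W\|\le C$.

**Two steps from the cube $[-4,4]^d$.** Let $\xi$ lie in this cube, and let $\sigma=\mathrm{sgn}(L\xi)$. By (7), $\xi'=Y_\sigma+\eta$, which is within $C$ of $W$. Therefore $\mathrm{sgn}(L\xi')=\mathrm{sgn}(Lw)$, and the next point $\xi''=\xi'-R(\omega'\xi')$ is again in the cube.

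In coordinate $j$, the first step meets either the marked interval around $0$ or a short interval. The second meets either the marked interval around $Y_{\sigma,j}$ or a short interval. Say that coordinate $j$ is *reset* if a short interval is met.

- Without a reset, $\xi_j'=\xi_j+Y_{\sigma,j}$ and $\xi_j''=\xi_j+\tau_j(\sigma)$, as (2) requires.
- A reset requires $|\xi_j|\ge\frac52$, so that $|T(\xi)_j|\ge2$. It gives $|\xi_j''|\le\frac32$.

If $\|\xi\|\le1$, both steps stay in the interiors of the marked intervals. This proves (a), including the case in which $L\xi$ has zero entries.

**Proof of (b).** If $|\omega\xi_j|<B$, then (7) gives $|\xi_j'|<B/2$, so this condition persists. If $\omega\xi_j>B$, the step lowers $\xi_j$ by an amount in $[1.4B,1.6B]$, and it cannot carry $\xi_j$ below $-0.6B-1$. The case $\omega\xi_j<-B$ is symmetric.

Thus eventually $|\omega\xi_j|<B$ for all $j$. By (7), the sequence then lies within $C$ of $0$ or $W$, and afterwards visits the cube at every second step.

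A pair of steps with at least one reset has $\|\xi\|\ge\frac52$ and

$$\|\xi''\|^2\le\|T(\xi)\|^2-\tfrac74\le\|\xi\|^2-\tfrac74 .$$

A pair without a reset does not increase $\max(\|\xi\|^2,1)$. So there are only finitely many resets, and (2) holds after the last one. ∎

## Appendix B: The Proof of Lemma 3

Fix an integer $\nu\ge4/\delta\ge20$. We then choose, in this order, a large integer $\Lambda$, a small vector $q$, and $\gamma_0$.

Write points of $\mathbb R^{d+2}$ as $z=(c,u,\xi)$. Let $\mathcal F$ consist of the $d^2$ vectors $e_j$ and $e_j\pm e_k$ $(j<k)$ in $\mathbb R^d$. They satisfy $\sum_{\phi\in\mathcal F}\phi\phi^{\rm T}=(2d-1)I$. Let $(r_i)$ be the following list of vectors.

| Type | Vectors |
|---|---|
| 1 | $(0,\,-\theta_i/\Lambda,\,g_i)$ for each term of $G$ |
| 2 | $\nu(1,\pm2,0)$ |
| 3 | $\nu(1,0,\pm2d\phi)$ for $\phi\in\mathcal F$ |
| 4 | $(4\Lambda-2\nu(d^2+1),\,0,\,0)$ |
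| 5 | $q$ |

Put $f=e_u+q$. We require $\|q-q_ue_u\|<q_u/4$, and $r_i^{\rm T}f\ne0$ for all $i$. These conditions define an open set with $0$ in its closure.

### B.1 The matrix

We first find weights $m_i$ such that

$$ff^{\rm T}+\sum_im_ir_ir_i^{\rm T}=\nu I,\qquad 0<m_i\le\min(1,1/\|r_i\|). \tag{8}$$

Give the type 2 vectors equal weights, chosen so that their $uu$ entry is $\nu-1$. Give the type 3 vectors equal weights, chosen so that their $\xi\xi$ block is $\nu I$. The off-diagonal entries cancel, and the total $cc$ entry is less than $\nu/2$. A positive weight on type 4 then makes the sum equal to $\nu I-e_ue_u^{\rm T}$. These weights satisfy the bounds in (8) strictly, because $m_i\|r_i\|^2\le\nu<\|r_i\|$.

The matrices $r_ir_i^{\rm T}$ of types 2–4 span all symmetric matrices with zero $u\xi$ block. For type 1, this block is $-\theta_ig_i/\Lambda$, and these vectors include positive multiples of every $\pm e_j$. Hence the type 1 vectors can be given arbitrarily small positive weights for which their $u\xi$ blocks cancel. The rest of their contribution is absorbed by slightly changing the other weights.

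The matrices of types 1–4 together span all symmetric matrices. Their combinations with weights strictly inside the bounds therefore form an open set containing $\nu I-e_ue_u^{\rm T}$. For small $q$, this set contains $\nu I-ff^{\rm T}-qq^{\rm T}$. Giving $q$ weight $1$ proves (8).

Next, for every $m\in(0,1]$ there are positive numbers with sum $1$, sum of squares $m$, and maximum at most $2m$. To see this, put $k=\lfloor1/m\rfloor$ and take $k$ parts equal to $(1-s)/k$ and one part $s$, omitted if zero. As $s$ runs over $[0,\frac1{k+1}]$, the sum of squares runs from $\frac1k$ to $\frac1{k+1}$. Every part is at most $1/k\le2m$.

Let $U$ have first row $-f^{\rm T}/\sqrt\nu$. For each $i$ and each part $s$ associated with $m_i$, give $U$ a further row $s\,r_i^{\rm T}/\sqrt\nu$. By (8), $U^{\rm T}U=I$, and each row of $U$ is nonzero with norm at most $2/\sqrt\nu$.

Let the rows of $A$ be an orthonormal basis of $(\mathrm{range}\,U)^\perp$. Then $P=UU^{\rm T}$ and $A^{\rm T}A=I-P$. Bounding principal submatrices of $P$ by their traces gives $\delta_S\le4S/\nu\le S\delta$.

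Write $x_n=e_1+\gamma Uz_n/\sqrt\nu$, and let $H$ consist of the last $d$ rows of $\sqrt\nu\,U^{\rm T}$. The first entry of $x_n$ is $1-\gamma f^{\rm T}z_n/\nu$. The other entries are $\gamma s\,r_i^{\rm T}z_n/\nu$, which proves (d). While the first entry is positive, (1) becomes

$$z_{n+1}=z_n+f-\sum_ir_i\,\mathrm{sgn}(r_i^{\rm T}z_n). \tag{9}$$

Take $\gamma_0=\min(1/K,1/\Lambda)$. By Theorem 1 and Lemma 1, the first entry is eventually positive. It is also positive whenever $\|z_n\|\le6\Lambda$.

### B.2 The dynamics

Consider (9) with all $c_n\ne0$. This holds for regular sequences, because of the type 4 vector.

The terms containing $q$ add up to $q(1-\mathrm{sgn}(q^{\rm T}z_n))$, which has norm at most $\epsilon:=2\|q\|$. For large $\Lambda$ and small $q$,

$$\big|c_{n+1}-c_n+(4\Lambda-D_n)\,\mathrm{sgn}(c_n)\big|\le\epsilon,\qquad u_{n+1}=u_n+\kappa_n-4\nu\chi_n\,\mathrm{sgn}(u_n). \tag{10}$$

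Here $\kappa_n\in[\frac12,\frac32]$. The number $\chi_n$ is $1$, $\frac12$ or $0$ according as $2|u_n|$ is greater than, equal to or less than $|c_n|$. Finally,

$$D_n=\nu\sum_{\text{types 2, 3}}\big(1-\mathrm{sgn}(c_n)\,\mathrm{sgn}(r_i^{\rm T}z_n)\big)\in[0,C_0],\qquad C_0=4\nu(d^2+1).$$

Call a step with $\chi_n>0$ a *kick*. At a kick, $D_n\ge\nu$. On the other hand, $D_n=0$ if $|c_n|>\max(2|u_n|,4d\|\xi_n\|)$.

We establish five bounds in turn, each valid from some time on. The constants $C_1$ and $C_2$ do not depend on $\Lambda$ or $q$.

*Step 1: $|c_n|\le4\Lambda+\epsilon$.* By (10), $|c_{n+1}|$ is within $\epsilon$ of $\big||c_n|-4\Lambda+D_n\big|$. So larger values decrease by a fixed amount, and the bound persists once reached. From then on,

$$\min(|c_n|,|c_{n+1}|)\le2\Lambda+1 .$$

*Step 2: $|u_n|\le\Lambda+14\nu$.* One step changes $u$ by at most $4\nu+2$. If $|u_n|>\Lambda+5\nu$, Step 1 shows that $\chi_n=1$ or $\chi_{n+1}=1$, and so $|u_{n+2}|\le|u_n|-4\nu+3$. Otherwise $|u_{n+2}|\le\Lambda+14\nu$. Apply this to even and odd times separately.

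*Step 3: $\|\xi_n\|\le C_1$.* The increment $F_n=\xi_n-\xi_{n+1}$ is bounded independently of $\Lambda$. Each pair of type 3 vectors contributes a nonnegative amount to $\xi_n^{\rm T}F_n$. Using $t\,\mathrm{sgn}(t-\theta)\ge|t|-2|\theta|$ and $|u_n|\le2\Lambda$, we get

$$\xi_n^{\rm T}F_n\ge\sum_i|g_i^{\rm T}\xi_n|-4\sum_i|\theta_i|-\epsilon\|\xi_n\| .$$

The $g_i$ span $\mathbb R^d$. Hence, for small $\epsilon$, $\|\xi_n\|^2$ drops by at least $1$ whenever $\xi_n$ lies outside a fixed ball of radius at least $1$. Together with the bound on $F_n$, this gives the claim.

*Step 4: $\big||c_n|-2\Lambda\big|\le2C_2$, where $C_2=C_0+28\nu+1$.* Put $E_n=|c_n|-2\Lambda$. If $E_n>C_2$, then $D_n=0$ by Steps 2 and 3. If $E_n\le C_2$, then $|c_n|<4\Lambda-D_n$. In both cases (10) and Step 1 give $|E_{n+1}+E_n+D_n|\le3\epsilon$. Consequently

$$|E_n|>C_2\ \Longrightarrow\ |E_{n+1}|\le|E_n|-D_n+3\epsilon .$$

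Every $8\Lambda$ consecutive steps contain a kick. Otherwise $u$ would increase by at least $4\Lambda$, contradicting Step 2.

Take $\epsilon\le1/(24\Lambda)$. While $|E_n|>C_2$, a full block of $8\Lambda$ steps lowers $|E_n|$ by at least $\nu-1$, and a partial block raises it by at most $1$. Hence $|E_n|\le C_2$ at some time. Afterwards $|E_n|\le C_2+C_0+2\le2C_2$.

*Step 5: $|u_n-\Lambda|\le2C_2$.* If $u_n<\Lambda-C_2$, then by Step 4 a kick is possible only when $u_n<0$. So $u_n$ increases by at least $\frac12$. Eventually $u_n\ge\Lambda-C_2-4\nu$, and Step 2 gives the upper bound.

For large $\Lambda$, these bounds imply that all type 3 signs equal $\mathrm{sgn}(c_n)$, so their $\xi$ components cancel. They also imply

$$q^{\rm T}z_n\ge q_u\big(u_n-\tfrac14\|(c_n,\xi_n)\|\big)>0,$$

so the terms containing $q$ cancel. The $\xi$ component of (9) is now exactly (3) with $\omega_n=\Lambda/u_n$, and $|\omega_n-1|\le\varepsilon_0$ for large $\Lambda$. The arguments of the signs in (3) are positive multiples of entries of $x_n$. This proves (b).

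For (a), start from $z_0=(2\Lambda,\Lambda,\xi_0)$. None of the five arguments then needs a waiting time. If (9) holds with $c_j\ne0$ for all $j<n$, the five bounds hold up to time $n$. They give $c_n\ne0$ and $\|z_n\|\le6\Lambda$, so (9) also holds at time $n$. Induction proves (a).

### B.3 Initial values and algebraicity

Every iterate lies in $x_0+\gamma P\mathbb Z^N$. The matrix $U$ has no zero row, and the affine map $x_0\mapsto\xi_0$ is onto. So the initial values that produce a zero entry or a point of $\mathcal N$ lie in a countable union of null sets.

The least square value is $e_1-Pe_1=e_1+Uf/\sqrt\nu$. Its entries are $1-\|f\|^2/\nu$ and $s\,r_i^{\rm T}f/\nu$, all nonzero. Hence only countably many $\gamma$ produce a zero entry at a later time.

For this initial value $z_0=f/\gamma$, and therefore

$$\xi_n\in(\gamma^{-1}+\mathbb Z)\,q_\xi+\Gamma .$$

Here $\Gamma$ is the countable group generated by the $\xi$ components of types 1 and 3, and it does not depend on $q$. We may take $\mathcal N$ to be Borel. By Fubini's theorem, for almost every $q$ the set $\{s\in\mathbb R:sq_\xi\in\mathcal N+\Gamma\}$ is null. Choosing such a $q$ completes (c).

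Finally, suppose that $L$ and $\tau$ are algebraic and $\mathcal N$ is empty. Take $q$ rational and the breakpoints in Appendix A algebraic. The weights in (8) are constrained by linear equations and inequalities with algebraic coefficients, so they can be chosen algebraic. The splitting solves quadratic equations, and $A$ is obtained by Gram–Schmidt orthogonalization. All data are then algebraic. ∎

## Appendix C: The Proof of Lemma 4

Consider a tie-free orbit of (4). If coordinate $j$ moves infinitely often, it enters $[\alpha_j-1,\alpha_j+1]$ and stays there. A coordinate that stops moving is smaller in modulus than the other. So both coordinates eventually lie in $[-2,2]$.

Each move of coordinate $j$ adds $1+\alpha_j$ modulo $2$. If $\alpha_j$ is rational, the coordinate takes finitely many values, all nonzero. If $\alpha_j$ is irrational and the coordinate moves infinitely often, it comes arbitrarily close to $0$.

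**Proof of (a).** Write $\alpha=\sqrt2/10$. Both coordinates move infinitely often, since a moving coordinate eventually becomes smaller than a resting one. Call a maximal stretch of moves of one coordinate a *run*. Delete finitely many runs, so that both coordinates lie in $[\alpha-1,\alpha+1]$ and $\min(|a|,|b|)<\frac12$.

The number $(1+\alpha)/2$ is a quadratic irrational, hence badly approximable. So there are $c,C>0$ with two standard properties:

1. $\mathrm{dist}(l(1+\alpha),2\mathbb Z)\ge c/l$ for all $l\ge1$.
2. For $0<r<1$, an orbit segment of the rotation by $1+\alpha$ modulo $2$ that avoids $[-r,r]$ has at most $C/r$ points.

Let run $j$ start at time $t_j$ and have length $l_j$. Let $\rho_j$ be the modulus of the resting coordinate during this run. The $\rho_j$ decrease strictly.

In run $j\ge2$, the moving coordinate goes from modulus $\rho_{j-1}$ to modulus $\rho_{j+1}$. By property 1, $l_j\ge c/(2\rho_{j-1})$. Every move before run $j$ starts from a value of modulus greater than $\rho_{j-1}$. By property 2, applied to each coordinate, $t_j\le2C/\rho_{j-1}$. Therefore

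$$l_j\ge\frac{c}{4C}\,t_j .$$

Suppose the running mean of $p_k+\epsilon_k$ had a limit $\mu$. By the last inequality, its mean over run $j$ would also tend to $\mu$. By (5), the mean of $p_k$ is $3\alpha+o(1)$ over runs of $a$, and is $\pm1$ over runs of $b$. This gives both $|\mu|\le3\alpha+0.1<0.6$ and $|\mu|\ge0.9$, a contradiction.

**Proof of (b).** Choose the starting point from the standard Gaussian distribution. For each $\alpha$, the orbit lies in a translate of a fixed countable group, so it is almost surely tie-free. Define subsets of $(0,\frac16)^2$ by

$$\mathcal U_m=\Big\{\alpha:\Pr\big(|\bar p_n|<\tfrac12\text{ for some }n\ge m\big)>1-\tfrac1m\Big\},$$

$$\mathcal V_m=\Big\{\alpha:\Pr\big(|\bar p_n|>\tfrac34\text{ for some }n\ge m\big)>1-\tfrac1m\Big\}.$$

On a tie-free orbit, any finite initial segment of sign patterns is unchanged by a sufficiently small change of $\alpha$. By Fatou's lemma, both probabilities are lower semicontinuous in $\alpha$. So both sets are open.

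Suppose $\alpha_1$ is rational and $\alpha_2$ is irrational. Then $\inf_k|a_k|>0$. If $b$ moved infinitely often, $|b|$ would fall below this infimum, and $b$ would never move again. Hence eventually only $a$ moves, and (5) gives $\bar p_n\to3\alpha_1<\frac12$. So $\mathcal U_m$ is dense.

If instead $\alpha_1$ is irrational and $\alpha_2$ is rational, then eventually only $b$ moves, and $|\bar p_n|\to1$. So $\mathcal V_m$ is dense.

By Baire's theorem, some $\alpha$ lies in all these sets. The events in their definitions decrease with $m$, so each has probability $1$. Thus, almost surely, $|\bar p_n|<\frac12$ infinitely often and $|\bar p_n|>\frac34$ infinitely often. Since $\limsup|\bar\epsilon_n|\le\frac1{10}$, the sequence $\bar p_n+\bar\epsilon_n$ diverges. ∎

## Appendix D: The Proof of Theorem 4

Call a set of $M$ indices a *basis* if the corresponding columns of $A$ are independent. By (6), the support of every point of the solution space contains a basis. By compactness, there is $b>0$ such that every $\bar x\in X^*$ has a basis $\mathcal I$ with $|\bar x_i|\ge b$ for all $i\in\mathcal I$.

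By linear programming duality, there is $v$ with $Pv=0$ that is a subgradient of $\|\cdot\|_1$ at every point of $X^*$. Below, $C$ denotes constants depending only on $A$ and $y$.

### D.1 The signs on a basis become constant

By Lemma 1 we may shift time so that $\mathrm{dist}(x_n,X^*)\le K\gamma$ for all $n\ge0$. Let $\bar x\in X^*$ be nearest to $x_0$, with basis $\mathcal I$ as above. Put

$$h_n=x_n-\bar x,\qquad k_n=\sum_{j<n}\big(\mathrm{sgn}(x_j)-v\big),\qquad\text{so that}\qquad h_n=h_0-\gamma Pk_n .$$

Let $\mathcal Z=\{i:|v_i|<1\}$, and let $\Pi$ be the orthogonal projection onto $\{h\in\ker A:h_{\mathcal Z}=0\}$. Every point of $X^*$ vanishes on $\mathcal Z$, so

$$\|h_j-\Pi h_j\|\le C\|(h_j)_{\mathcal Z}\|\le C\gamma .$$

Let $q_j$ be $\mathrm{sgn}(x_j)-v$ with its entries in $\mathcal Z$ replaced by zero. Then $\Pi h_{j+1}=\Pi h_j-\gamma\Pi q_j$. Also $h_j^{\rm T}q_j\ge0$, by monotonicity of the subdifferential in each coordinate, and $\|q_j\|^2\le2\|q_j\|_1$. Hence

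$$\|\Pi h_{j+1}\|^2\le\|\Pi h_j\|^2+C\gamma^2\|q_j\|_1 .$$

For $i\notin\mathcal Z$, the $i$th entry of $q_j$ is zero or has the sign of $-v_i$. So $\sum_{j<n}\|q_j\|_1\le\|k_n\|_1$, and

$$\|h_n\|^2\le C\gamma^2(1+\|k_n\|_1). \tag{11}$$

Suppose that $\|h_j\|<b$ for all $j<n$. Then $k_n$ vanishes on $\mathcal I$. The projection $P$ is injective on vectors vanishing on $\mathcal I$, because $A_{\mathcal I}$ is invertible. Therefore

$$\gamma\|k_n\|_1\le C\|h_n-h_0\| . \tag{12}$$

Together, (11) and (12) give $\|h_n\|^2\le C\gamma(\gamma+\|h_n\|)$, and so $\|h_n\|\le C'\gamma$ with $C'=C'(A,y)$.

Take $\gamma_0(y)=b/C'$. By induction, $\|h_n\|<b$ for all $n$, so the signs on $\mathcal I$ are constant. By (12), $k_n$ is bounded. This proves (a).

### D.2 Existence of the mean

Fix $\gamma$, a basis $\mathcal I$ with complement $\mathcal J$, and $\sigma\in\{\pm1\}^{\mathcal I}$. While the signs on $\mathcal I$ equal $\sigma$, the vector $z=(x_n)_{\mathcal J}$ evolves by

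$$\Psi(z)=z-\gamma P_{\mathcal J\mathcal I}\,\sigma-\gamma P_{\mathcal J\mathcal J}\,\mathrm{sgn}(z).$$

This map does not depend on $y$. The matrix $P_{\mathcal J\mathcal J}$ is invertible, by the injectivity noted above.

Let $\mathcal E$ be the Borel set of points whose $\Psi$-orbit is bounded and has a divergent running mean. We show that $\mathcal E$ is null. The argument combines the lattice structure used in [8–10] with the ergodic criterion of Dunford and Miller [21].

Let $\Omega$ be the set of points whose whole orbit lies in the ball of radius $R$ around $0$. Then $\Psi(\Omega)\subset\Omega$. For $z\in\Omega$, the vector $\Psi^n(z)-z$ has norm at most $2R$. It also lies in a coset of the lattice $\gamma P_{\mathcal J\mathcal J}\mathbb Z^{\mathcal J}$ that depends only on $n$. So it takes at most $Q$ values, with $Q$ independent of $n$. Consequently the measures

$$\mu_n(F)=\frac1n\sum_{j<n}\mathrm{Leb}\big(\Omega\cap\Psi^{-j}(F)\big)$$

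on $\Omega$ have densities bounded by $Q$.

A subsequence of these densities converges weak-* in $L^\infty(\Omega)$. Along it, $\mu_n(F)\to\mu(F)$ for every Borel set $F$, and the finite measure $\mu$ is $\Psi$-invariant. Birkhoff's ergodic theorem gives $\mu(\mathcal E)=0$. Since $\Psi^{-1}(\mathcal E)=\mathcal E$, we also have $\mu_n(\mathcal E)=\mathrm{Leb}(\Omega\cap\mathcal E)$ for every $n$. Hence $\Omega\cap\mathcal E$ is null. Letting $R\to\infty$ shows that $\mathcal E$ is null.

By D.1, every ZAP sequence with $\gamma<\gamma_0(y)$ eventually gives a bounded orbit of one of the finitely many maps $\Psi$. Moreover, $x\mapsto x_{\mathcal J}$ is an affine bijection from the solution space onto $\mathbb R^{\mathcal J}$. So divergence of the running mean forces

$$(x_0)_{\mathcal J}\in\mathcal E+\gamma(P\mathbb Z^N)_{\mathcal J}$$

for some $(\mathcal I,\sigma)$. The right side is a null set, which proves (b).

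For the least square value, $(x_0)_{\mathcal J}=A_{\mathcal J}^{\rm T}(AA^{\rm T})^{-1}y$. Under the hypothesis of (c), this is a surjective linear function of $y$, so the preimage of a null set is null. This proves (c). ∎
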